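# Adversarial Optimal Transport Is Learnable Exactly When the Discriminators Can Be Bracketed

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial transport methods learn a generator that moves an unknown source distribution at low cost, while a class of discriminators compares its output with a target. When only the target is unknown, as in a GAN, uniform convergence of the discriminators under the target is enough for generalization, whatever the generator. When the source is unknown, existing guarantees depend on the complexity of the generator, the regularity of the optimal map, or the dimension. It has not been known which discriminator classes allow one to do without all three.

We settle this question for every target and every countable, uniformly bounded class of discriminators. Transport can be learned with a sample size independent of the source and the cost if and only if the class has finite bracketing numbers under the target. We give a learner whose error is bounded by the bracketing entropy, and show that it is minimax optimal in two standard nonparametric examples. Uniform convergence is not enough: there are classes for which it holds at the rate $n^{-1/2}$, and yet every learner has constant worst-case error at every sample size.

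## 1 Introduction

Many learning tasks ask for a transformation of the data that has a prescribed output distribution and changes each input as little as possible. Examples are unpaired domain translation and the encoding of data into a fixed latent distribution. Optimal transport formalizes these tasks, but estimating an optimal map can take a number of samples exponential in the dimension [11]. Practical methods therefore enforce the output distribution through a discriminator [9, 19].

For GANs, the statistical effect of this relaxation is well understood. The generalization error is bounded by the Rademacher complexity of the discriminators under the target, and the generator does not enter the bound [2, 23]. This argument needs the input distribution of the generator to be known. In a transport problem the input is the unknown data distribution, and a flexible generator can fool every discriminator on the training inputs while failing on new ones. Two questions follow. Can one learn a nearly optimal generator with a sample size that depends only on the discriminators and the target? If so, is uniform convergence under the target still the right condition?

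In this work, we answer both questions for arbitrary sources and arbitrary bounded costs. We ask that the learned generator cost little more than the optimal transport plan, and that no discriminator distinguish its output from the target by more than a small margin. We assume nothing about the optimal plan.

We begin with a positive result in Section 4. Our learner places each new input in a random half of the training set, and transports the resulting batch to the cheapest tuple that looks like a sample from the target. Its error satisfies a bracketing entropy bound of the kind known for the empirical measure of the target. The bound depends on neither the source nor the cost, and it applies to classes whose worst-case Rademacher complexity does not tend to zero.

Our main result, in Section 5, is the converse. If some bracketing number is infinite, no learner has vanishing error, even when the target is known exactly. Bracketing is only a sufficient condition for the uniform law of large numbers, but it is the exact condition for transport. For example, suppose the discriminators are independent binary features with target frequencies $j^{-\alpha}$. Their frequencies can be estimated uniformly at the rate $n^{-1/2}$ for every $\alpha>0$, whereas transport is learnable if and only if $\alpha>1$.

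## 2 Notations

All spaces are standard Borel. Kernels and learning rules may be universally measurable. We write $\rho(f)$ for the integral of $f$ with respect to $\rho$, and $\|\rho-\rho'\|$ for the total mass of $|\rho-\rho'|$. We write $\hat\mu_m$ for the empirical measure of $m$ independent samples from $\mu$.

Throughout, $\mu$ is a probability measure on $\mathcal Y$, and $\|\cdot\|_p$ is the norm of $L^p(\mu)$. The class $\mathcal H$ is a non-empty countable set of Borel functions $\mathcal Y\to[0,1]$, and
$$d_{\mathcal H}(\rho,\rho')=\sup_{h\in\mathcal H}|\rho(h)-\rho'(h)|.$$

A *bracket* is a pair of Borel functions $0\le l\le u\le1$. It contains $h$ if $l\le h\le u$ everywhere, and its $L^p$ width is $\|u-l\|_p$. The *bracketing number* $N_{[\,]}(\varepsilon)$ is the least number of brackets of $L^1$ width at most $\varepsilon$ that cover $\mathcal H$.

Adding pointwise limits of sequences to $\mathcal H$ changes neither $d_{\mathcal H}$ nor its bracketing numbers. Our results therefore also cover pointwise separable classes.

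## 3 General Framework

Let $\nu$ be an unknown source distribution on $\mathcal X$, and let $c:\mathcal X\times\mathcal Y\to[0,1]$ be a Borel cost. A *generator* is a Markov kernel $T$ from $\mathcal X$ to $\mathcal Y$. Its output distribution is $T\nu$, and its cost is
$$\operatorname{cost}_\nu(T)=\iint c(x,y)\,T(x,dy)\,\nu(dx).$$
The optimal cost $\operatorname{OT}_c(\nu,\mu)$ is the infimum of $\pi(c)$ over couplings $\pi$ of $\nu$ and $\mu$.

**Definition 1 (Transport error).** The error of a generator $T$ is
$$\operatorname{err}_\nu(T)=\big(\operatorname{cost}_\nu(T)-\operatorname{OT}_c(\nu,\mu)\big)_++d_{\mathcal H}(T\nu,\mu).$$

For the Euclidean cost and Lipschitz discriminators, this is the order-one error functional of Nietert and Goldfeld [15], up to normalization.

A *learner* knows $\mu$, $\mathcal H$ and $c$. It receives $n$ independent samples from $\nu$ and returns a generator $\hat T$. The error is convex in $T$, so randomizing the choice of $\hat T$ does not help.

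**Definition 2 (Learnable pair).** Let
$$R_n(\mu,\mathcal H;c)=\inf_{\hat T}\sup_\nu\ \mathbb E\operatorname{err}_\nu(\hat T),\qquad R_n(\mu,\mathcal H)=\sup_{\mathcal X,\,c}R_n(\mu,\mathcal H;c).$$
The pair $(\mu,\mathcal H)$ is *learnable* if $R_n(\mu,\mathcal H)\to0$.

The supremum over costs excludes guarantees obtained by discretizing $\mathcal Y$ into cells on which the cost is nearly constant. The number of such cells is typically exponential in the dimension. We give two examples of costs.

(a) **Quadratic cost.** Here $\mathcal X=\mathcal Y=\{\pm1\}^d$ and $c(x,y)=|x-y|^2/(4d)$, where $|\cdot|$ is the Euclidean norm.

(b) **List cost.** An input is either a finite list of points of $\mathcal Y$ or a wildcard $*$. We set $c_{\rm list}(x,y)=0$ if $x=*$ or $y$ is an entry of $x$, and $c_{\rm list}(x,y)=1$ otherwise. The task is to select one acceptable output per input so that the selections follow the target.

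Section 4 bounds $R_n(\mu,\mathcal H)$ when the bracketing numbers are finite. Section 5 determines which pairs are learnable.

## 4 Learning with Brackets

Suppose first that we only had to transport a given batch of $k$ inputs. Fix a set $\mathcal C\subseteq\mathcal Y^k$ of tuples that look like samples from $\mu$, and choose the cheapest tuple in $\mathcal C$. A nearly optimal plan would turn the batch into an actual sample from $\mu$, which is likely to be close to $\mathcal C$. Our choice is therefore nearly as cheap as that plan. To obtain a generator that handles one input at a time, we average over batches.

**Definition 3 (Bagged generator).** Let $\mathcal C\subseteq\mathcal Y^k$ be a non-empty Borel set. Choose $\varphi:\mathcal X^k\to\mathcal C$ such that, for every $x\in\mathcal X^k$,
$$\sum_{i=1}^kc(x_i,\varphi_i(x))\le\inf_{y\in\mathcal C}\sum_{i=1}^kc(x_i,y_i)+1.$$
Given $2k-1$ training points, the bagged generator treats a new input as follows. It draws $k-1$ training points uniformly without replacement, and arranges them and the new input in uniformly random order. It then applies $\varphi$ and returns the entry at the position of the new input.

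A universally measurable $\varphi$ exists by the selection theorem for approximate minimizers [4, Proposition 7.50]. Defining $\mathcal C$ through brackets gives the following bound.

**Theorem 4.** *Let $J\ge1$. Suppose that, for $j=1,\dots,J$, the class $\mathcal H$ is covered by $N_j$ brackets of $L^2$ width at most $2^{-j}$. Suppose also that the brackets of the last cover have $L^1$ width at most $\varepsilon$. Then*
$$R_n(\mu,\mathcal H)\le\varepsilon+\frac{40}{\sqrt n}\sum_{j=1}^J2^{-j}\sqrt{\log(2N_j)}.$$

One can always take $\varepsilon=2^{-J}$. In particular, $R_n=O(n^{-1/2})$ whenever the $L^2(\mu)$ bracketing entropy integral is finite. The brackets only need to be narrow under the target, although the output of the generator may be singular with respect to it.

For a lower bound, consider the problem of estimating a probability measure $\rho\le2\mu$ from $n$ of its samples. Its minimax risk is
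$$M_n(\mu,\mathcal H)=\inf_{\tilde\rho}\sup_{\rho\le2\mu}\mathbb E\,d_{\mathcal H}(\tilde\rho,\rho),$$
where the estimator may be randomized and may output a signed measure.

**Theorem 5.** *We have $R_n(\mu,\mathcal H;c_{\rm list})\ge\frac12M_n(\mu,\mathcal H)$. If $\mathcal H$ is not totally bounded in $L^1(\mu)$, then $\inf_nM_n(\mu,\mathcal H)>0$.*

### 4.1 Example: Lipschitz and Convex Discriminators

The two theorems match for two standard classes.

**Corollary 6.**

(a) *Let $\mathcal Y$ be a Polish metric space, and let $\mathcal H$ consist of the 1-Lipschitz functions $\mathcal Y\to[0,1]$. Suppose the support of $\mu$ can be covered by $O(r^{-s})$ balls of radius $r$ for all $r\le1$, where $s>2$. Then $R_n(\mu,\mathcal H)=O(n^{-1/s})$. This rate is optimal when $\mu$ is uniform on an isometric copy of $[0,1]^s$.*

(b) *Let $\mu$ be uniform on the unit ball $\mathcal Y$ of $\mathbb R^s$, $s\ge4$, and let $\mathcal H$ consist of the indicators of convex polytopes with rational vertices. Then $R_n(\mu,\mathcal H)=\Theta(n^{-2/(s+1)})$.*

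In (a), the ambient space may be infinite-dimensional and the cost need not be related to the metric. In (b), the class has infinite VC dimension.

## 5 Characterization of Learnability

The following informal example shows why uniform convergence might not suffice. Let $\mu$ be uniform on strings of length $K$ over a very large alphabet. Let each discriminator test whether a given position holds a given symbol. A sample of size $n$ from $\mu$ is unlikely to repeat a symbol at any position, so its discrepancy is about $1/n$.

Now let each input offer two candidate symbols per position, in random order. One candidate is always fresh and uniform. At position $b$, the other equals a secret symbol $\theta_b$ with probability $1/2$, and is fresh otherwise. Always choosing the first kind of candidate reproduces $\mu$ exactly. But if $K\ge2^n$, it is likely that some $\theta_b$ never occurs in the training set. At that position the learner cannot tell the candidates apart. It outputs $\theta_b$ with probability about $1/4$, and one discriminator detects this.

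This example uses a product structure. We show that such a structure can be extracted from *every* totally bounded class with an infinite bracketing number. Together with Section 4, this gives our main result.

**Theorem 7.** *The following are equivalent.*

1. *The pair $(\mu,\mathcal H)$ is learnable.*
2. *$R_n(\mu,\mathcal H;c_{\rm list})\to0$.*
3. *$N_{[\,]}(\varepsilon)<\infty$ for every $\varepsilon>0$.*

*Moreover, if $\mathcal H$ is totally bounded in $L^1(\mu)$ and $N_{[\,]}(\varepsilon)=\infty$, then $R_n(\mu,\mathcal H;c_{\rm list})\ge\varepsilon^2/256$ for every $n$.*

The characterization persists under natural changes to the model. One such change replaces $d_{\mathcal H}$ by an $f$-GAN objective [16] with a linear last layer. Let $f^*$ be convex and finite on $[t_0-r,t_0+r]$, where $r>0$. Assume that $f^*(t)\ge t$, that $f^*(t_0)=t_0$, and that $f^*$ is differentiable at $t_0$. Define
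$$\tau(\mu\|\rho)=\sup_v\ \big[\mu(v)-\rho(f^*\circ v)\big],$$
where $v$ ranges over the finite sums $t_0+\sum_ia_ih_i$ with $h_i\in\mathcal H$ and $\sum_i|a_i|\le r$.

**Corollary 8.**

(a) *Fix $\Lambda\ge1$. Suppose the target is an unknown $\mu'\le\Lambda\mu$, observed through $n$ further independent samples, and the worst case is also taken over $\mu'$. The minimax error tends to zero if and only if condition 3 holds.*

(b) *The equivalence in Theorem 7 remains true when $d_{\mathcal H}(T\nu,\mu)$ is replaced by $\tau(\mu\|T\nu)$.*

(c) *The pair $(\mu,\mathcal H)$ is learnable for every $\mu$ if and only if $\mathcal H$ is Glivenko–Cantelli for every $\mu$.*

By (c), learnability and uniform convergence agree when they are required of all targets. The next two examples show how far apart they can be for a single target.

### 5.1 Example: Matching Sparse Features

Suppose the output is described by infinitely many binary features, and we want each feature to occur with its target frequency.

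**Corollary 9.** *Let $\alpha>0$, let $\mu=\bigotimes_{j\ge1}\operatorname{Bernoulli}(j^{-\alpha})$ on $\{0,1\}^{\mathbb N}$, and let $\mathcal H$ consist of the coordinate functions. Then $\mathbb E\,d_{\mathcal H}(\hat\mu_n,\mu)=O(n^{-1/2})$. If $\alpha>1$, then $R_n(\mu,\mathcal H)=O(n^{-1/2})$. If $\alpha\le1$, then $R_n(\mu,\mathcal H)\ge1/256$ for every $n$.*

### 5.2 Example: Quadratic Cost

A separation also occurs for the quadratic cost, with single threshold neurons as discriminators. Uniform convergence then holds with a dimension-free constant, but transport needs $\Omega(\log d)$ samples.

**Theorem 10.** *Let $n\ge1$, $k=n+40$ and $d=k2^k$. Let $\mu$ be uniform on $\{\pm1\}^d$, and let $c$ be the quadratic cost. There is a class $\mathcal H$ of halfspace indicators such that*
$$\mathbb E\,d_{\mathcal H}(\hat\mu_m,\mu)\le C/\sqrt m\ \text{ for all }m,\qquad R_n(\mu,\mathcal H;c)\ge1/5,$$
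*where $C$ is an absolute constant.*

## 6 Related Work

Generalization bounds for GANs that depend only on the discriminators were given in [2, 23]. For transport, Hütter and Rigollet [11] study minimax rates for smooth maps, and González-Sanz et al. [9] analyze a GAN estimator of Lipschitz maps. The bounds of Tarasov et al. [19] involve the Rademacher complexity of discriminators composed with generators. Balakrishnan [3] shows that, under stability assumptions, estimating any valid transport map is as hard as estimating the optimal one.

The closest formulation is that of Nietert and Goldfeld [15], who also assume no regularity of the plan. For $p$-Wasserstein problems in $\mathbb R^d$ they obtain the rate $\tilde O(n^{-1/(d+2p)})$. For finitely many constraints, guarantees that do not depend on the set of policies are familiar from online stochastic programming, and the implication from condition 3 to condition 1 is in that spirit [1]. To our knowledge, both the entropy bound of Theorem 4 and the necessity of bracketing are new.

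Our upper bound uses several existing ideas. Inserting an input among sampled replicas and solving a matching problem goes back to Hartline, Kleinberg and Malekian [10]. Writing an out-of-bag average as an average of leave-one-out quantities is known in cross-validation [5], and Montasser [14] combines bagging with leave-one-out arguments for robust learning. The cost bound uses the blowing-up phenomenon [13], and chaining with brackets is due to Ossiander [17]. Corollary 8(b) uses the argument by which Liu, Bousquet and Chaudhuri [12] show that restricted $f$-GANs match moments.

Adams and Nobel [18] and van Handel [22] derive Boolean independence from the failure of bracketing. In [22] this yields *some* measure under which uniform convergence fails. We must keep the given target, so we instead construct stochastically independent discriminators together with a decomposition of that target. Related links between oscillation and convexity appear in Banach space geometry [8]. Uniform convergence for sequences of rare events, as in Corollary 9, is known [6, 7].

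Our results are statistical, and we do not claim that the map $\varphi$ can be computed efficiently. Theorem 7 decides learnability for every pair $(\mu,\mathcal H)$, but we do not determine the exact rate for every learnable pair.

## A Proof of Theorem 4

We first analyze the bagged generator for an arbitrary set $\mathcal C$.

**Lemma 11.** *Let $\hat T$ be the bagged generator built from $2k-1$ samples of $\nu$, and let $\hat\rho=\hat T\nu$.*

(a) *For any probability measure $\mu$ with $\mu^{\otimes k}(\mathcal C)\ge1/2$,*
$$\mathbb E\big(\operatorname{cost}_\nu(\hat T)-\operatorname{OT}_c(\nu,\mu)\big)_+\le3/\sqrt k.$$

(b) *If $f$ is bounded and Borel, and $\frac1k\sum_if(y_i)\ge b$ for all $y\in\mathcal C$, then*
$$\mathbb E\exp\big(k[b-\log\hat\rho(e^f)]\big)\le1.$$

*Proof.* For $I\subset\{1,\dots,2k-1\}$ of size $k-1$, let $T_I$ be the generator that always uses the training points $(X_i)_{i\in I}$. Then $\hat T=\operatorname{avg}_IT_I$. Define measures on $\mathcal X\times\mathcal Y$ by
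$$Q_I=\frac1k\sum_{i\notin I}\delta_{X_i}\otimes T_I(X_i,\cdot),\qquad Q=\operatorname{avg}_IQ_I.$$
Choosing $I$, then $i\notin I$, then an ordering of $I\cup\{i\}$, all uniformly, is the same as choosing a uniform ordered $k$-tuple of distinct indices and a uniform position in it. Hence
$$Q=\operatorname{avg}_x\ \frac1k\sum_{j=1}^k\delta_{(x_j,\varphi_j(x))},\tag{1}$$
where $x$ ranges over the ordered $k$-tuples of training points with distinct indices.

(a) Given $(X_i)_{i\in I}$, the quantity $Q_I(c)$ is an average of $k$ independent $[0,1]$-valued variables with mean $\operatorname{cost}_\nu(T_I)$. Averaging over $I$ gives
$$\mathbb E|\operatorname{cost}_\nu(\hat T)-Q(c)|\le\frac1{2\sqrt k}.$$

Let $\pi$ be any coupling of $\nu$ and $\mu$, and extend the training points to independent pairs $(X_i,Y_i)\sim\pi$. Let $D(y)$ be the Hamming distance from $y\in\mathcal Y^k$ to $\mathcal C$. Since $0\le c\le1$, for all $x$ and $y$,
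$$\sum_jc(x_j,\varphi_j(x))\le\sum_jc(x_j,y_j)+D(y)+1.\tag{2}$$
Changing one coordinate changes $D$ by at most one. Under $\mu^{\otimes k}$, the Efron–Stein inequality therefore gives $\operatorname{Var}D\le k/4$. Also $\operatorname{Var}D\ge\mathbb P(D=0)(\mathbb ED)^2$, so $\mathbb ED\le\sqrt{k/2}$.

Apply (2) to each tuple in (1), with the corresponding $Y_i$. We obtain
$$\mathbb E\big(\operatorname{cost}_\nu(\hat T)-\pi(c)\big)_+\le\frac1{2\sqrt k}+\frac1{2\sqrt k}+\frac1{\sqrt{2k}}+\frac1k\le\frac3{\sqrt k}.$$
Now let $\pi(c)$ decrease to $\operatorname{OT}_c(\nu,\mu)$.

(b) Put $\rho_I=T_I\nu$, and regard $f$ as a function on $\mathcal X\times\mathcal Y$. By conditional independence and Jensen's inequality,
$$\mathbb E\big[e^{kQ_I(f)}\mid(X_i)_{i\in I}\big]\le\rho_I(e^f)^k.$$
Thus $\mathbb E\exp(k[Q_I(f)-\log\rho_I(e^f)])\le1$ for every $I$. By convexity, the same bound holds after averaging the exponent over $I$. Finally, $Q(f)\ge b$ by (1), and $\operatorname{avg}_I\log\rho_I(e^f)\le\log\hat\rho(e^f)$ by concavity. ∎

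We now prove the theorem. Let $k=\lceil n/2\rceil$ and $\mathcal H'=\mathcal H\cup(1-\mathcal H)$. For probability measures $\rho$ we have $d_{\mathcal H}(\rho,\mu)=\sup_{h\in\mathcal H'}(\rho-\mu)(h)$. The class $\mathcal H'$ has covers of the given widths with at most $2N_j$ brackets.

For $h\in\mathcal H'$, let $v_j$ be the upper end of a bracket of the $j$-th cover containing $h$. Put
$$u_0=1,\qquad u_j=\min(u_{j-1},v_j),\qquad a_j=u_{j-1}-u_j.$$
Then $0\le a_j\le u_{j-1}-h$, so $\|a_j\|_2\le\sigma_j:=2^{1-j}$. As $h$ varies, $a_j$ ranges over a set $\mathcal A_j$ of size at most $P_j:=\prod_{i\le j}(2N_i)$. Since $h\le u_J$ and $\mu(u_J-h)\le\varepsilon$, every probability measure $\rho$ satisfies
$$d_{\mathcal H}(\rho,\mu)\le\varepsilon+\sum_{j=1}^J\max_{a\in\mathcal A_j}(\mu-\rho)(a).\tag{3}$$

Let $L_j=\log(2^{j+1}P_j)$ and $s_j=\sqrt{L_j/k}/\sigma_j$. For $a\in\mathcal A_j$, define
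$$f_{j,a}=\log(1+s_ja),\qquad b_{j,a}=s_j\mu(a)-2L_j/k.$$
Let $\mathcal C$ be the set of $y$ such that $\frac1k\sum_if_{j,a}(y_i)\ge b_{j,a}$ for all $j$ and all $a\in\mathcal A_j$.

The inequality $1/(1+t)\le1-t+t^2$, valid for $t\ge0$, gives
$$\mu(e^{-f_{j,a}})\le\exp\big(-s_j\mu(a)+L_j/k\big).$$
By Markov's inequality, a sample from $\mu^{\otimes k}$ violates the constraint $(j,a)$ with probability at most $e^{-L_j}$. Since $\sum_jP_je^{-L_j}\le1/2$, we have $\mu^{\otimes k}(\mathcal C)\ge1/2$. Lemma 11(a) now bounds the expected excess cost by $3/\sqrt k$.

Next, $\log\hat\rho(e^{f_{j,a}})\le s_j\hat\rho(a)$. Lemma 11(b) therefore gives
$$\mathbb E\exp\big(ks_j(\mu-\hat\rho)(a)-2L_j\big)\le1.$$
Summing over $a$ and applying Jensen's inequality,
$$\mathbb E\max_{a\in\mathcal A_j}(\mu-\hat\rho)(a)\le\frac{2L_j+\log P_j}{ks_j}\le3\sigma_j\sqrt{L_j/k}.$$

Write $S=\sum_{j\le J}2^{-j}\sqrt{\log(2N_j)}$. Since $L_j\le3\sum_{i\le j}\log(2N_i)$, we have $\sum_j3\sigma_j\sqrt{L_j}\le12\sqrt3\,S$. By (3), the expected error is at most $\varepsilon+(12\sqrt3\,S+3)/\sqrt k$. The theorem follows from $k\ge n/2$ and $S\ge\frac12\sqrt{\log2}$. ∎

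## B Proof of Theorem 5

Given $\rho\le2\mu$, let $\nu$ produce the wildcard with probability $1/2$, and otherwise the one-entry list $(Y)$ with $Y\sim\rho$. Sending the wildcard to $2\mu-\rho$ and each list to its entry shows that $\operatorname{OT}_{c_{\rm list}}(\nu,\mu)=0$. We can simulate $n$ samples from $\nu$ using $n$ samples from $\rho$.

For a generator $T$, write $T\nu=\frac12T(*,\cdot)+\frac12\rho'$, where $\rho'$ is the output distribution on lists. Then $d_{\mathcal H}(\rho',\rho)\le2\operatorname{cost}_\nu(T)$. The estimator $\tilde\rho=2\mu-T(*,\cdot)$ satisfies
$$\tilde\rho-\rho=2(\mu-T\nu)+(\rho'-\rho).$$
Hence $d_{\mathcal H}(\tilde\rho,\rho)\le2\operatorname{err}_\nu(T)$, which proves the first claim.

If $\mathcal H$ is not totally bounded, there are $\gamma>0$ and $h_1,h_2,\ldots\in\mathcal H$ with $\|h_i-h_j\|_1\ge\gamma$ for $i\ne j$. Passing to a subsequence, we may assume that $|\mu(h_i-h_j)|\le\gamma/2$. The probability measures $\rho_j=(1+h_j-\mu(h_j))\mu$ satisfy $\rho_j\le2\mu$ and
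$$(\rho_i-\rho_j)(h_i-h_j)=\operatorname{Var}_\mu(h_i-h_j)\ge3\gamma^2/4.$$
Thus $d_{\mathcal H}(\rho_i,\rho_j)\ge3\gamma^2/8$.

For any estimator, the events $\{d_{\mathcal H}(\tilde\rho,\rho_j)<\gamma^2/6\}$ are disjoint. Their probabilities under $\mu^{\otimes n}$ therefore tend to zero as $j\to\infty$. So do their probabilities under $\rho_j^{\otimes n}\le2^n\mu^{\otimes n}$. Hence $M_n\ge\gamma^2/6$ for every $n$. ∎

## C Proof of Corollary 6

*Upper bounds.* For (a), take $2^{-i}$-nets of the support of size $O(2^{is})$, and round $h$ to multiples of $2^{-i}$ on the $i$-th net. Given the rounded values on one net, each value on the next has $O(1)$ possibilities. This gives brackets of uniform width $2^{-j}$ on the support, with $\log N_j=O(2^{js})$. Outside the support we set $l=0$ and $u=1$. Apply Theorem 4 with $\varepsilon=2^{-J}\asymp n^{-1/s}$.

For (b), we use Bronshtein's bound [21, Corollary 2.7.9]. The convex subsets of the ball are covered by $\exp(O(\eta^{-(s-1)/2}))$ brackets whose ends are indicator functions and whose $L^1$ width is at most $\eta$. Taking $\eta=4^{-j}$ gives $\log N_j=O(2^{j(s-1)})$. Apply Theorem 4 with $\varepsilon=4^{-J}$ and $2^J\asymp n^{1/(s+1)}$.

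*Lower bounds.* Let $\psi_1,\dots,\psi_m$ take values in $[-1,1]$, have $\mu$-mean zero, and have disjoint supports of measure at most $1/(2n)$. For $\sigma\in\{\pm1\}^m$, put $\rho_\sigma=(1+\sum_i\sigma_i\psi_i)\mu\le2\mu$. Flipping one sign changes $\rho_\sigma^{\otimes n}$ by at most $1/2$ in total variation distance. Suppose that $d_{\mathcal H}(\rho_\sigma,\rho_{\sigma'})$ is at least $a$ times the Hamming distance between $\sigma$ and $\sigma'$. Then Assouad's lemma [20, Theorem 2.12] gives $M_n\ge am/8$.

For (a), divide the cube into $m\asymp n$ subcubes of side $r\asymp n^{-1/s}$. Let $\psi_i$ be a rescaled copy, in the $i$-th subcube, of a fixed nonzero Lipschitz function with mean zero that vanishes on the boundary. For a small constant $c_0$, the functions $\frac12+c_0r\sum_i\sigma_i\psi_i$ extend to members of $\mathcal H$. They give $a\asymp r/n$.

For (b), the ball contains $2m\asymp n^{(s-1)/(s+1)}$ disjoint caps $C_i,C_i'$ of measure $1/(4n)$. Take $\psi_i=1_{C_i}-1_{C_i'}$. Removing any collection of these caps leaves a convex set, which rational polytopes approximate in measure. This gives $a=1/(2n)$.

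In both cases Theorem 5 completes the proof. ∎

## D Proof of Theorem 7

Condition 1 implies condition 2 by definition. A bracket of $L^1$ width at most $4^{-j}$ has $L^2$ width at most $2^{-j}$. Under condition 3, Theorem 4 therefore gives $\limsup_nR_n\le4^{-J}$ for every $J$, which is condition 1.

If $\mathcal H$ is not totally bounded, condition 2 fails by Theorem 5. It remains to prove the last assertion of the theorem. Assume that $\mathcal H$ is totally bounded and that $N_{[\,]}(4\gamma)=\infty$. We show that $R_n(\mu,\mathcal H;c_{\rm list})\ge\gamma^2/16$.

The first lemma finds discriminators that are close on average to a single function $g$, but exceed it somewhere in each of finitely many prescribed sets.

**Lemma 12.** *After possibly replacing $\mathcal H$ by $1-\mathcal H$, there are a Borel function $g:\mathcal Y\to[0,1]$ and a Borel set $E$ with $\mu(E)\ge\gamma$ that have the following property. For every $\delta>0$ and all Borel sets $F_1,\dots,F_r\subseteq E$ of positive measure, some $h\in\mathcal H$ satisfies*
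$$\|h-g\|_1\le\delta\qquad\text{and}\qquad\mu\big(F_i\cap\{h>g+\gamma\}\big)>0\ \text{ for all }i.$$

*Proof.* The subfamilies of $\mathcal H$ that can be covered by finitely many brackets of $L^1$ width at most $4\gamma$ form a proper ideal. Let $\mathcal U$ be an ultrafilter on $\mathcal H$ containing none of them. For $G\in\mathcal U$, put $u_G=\sup_{h\in G}h$ and $l_G=\inf_{h\in G}h$. These functions are Borel by countability, and $\mu(u_G-l_G)>4\gamma$.

The closure of $\mathcal H$ in $L^1(\mu)$ is compact, so $\mathcal U$ converges to some $g$ with values in $[0,1]$. We cannot have both $\mu(u_G-g)<2\gamma$ and $\mu(g-l_{G'})<2\gamma$ with $G,G'\in\mathcal U$, because $G\cap G'\in\mathcal U$. Replacing $\mathcal H$ and $g$ by $1-\mathcal H$ and $1-g$ if necessary, we may thus assume that $\mu(u_G-g)\ge2\gamma$ for all $G\in\mathcal U$.

Choose a decreasing sequence $G_m\in\mathcal U$ with $\mu(u_{G_m})\to\inf_{G\in\mathcal U}\mu(u_G)$, and let $u=\lim_mu_{G_m}$. For every $G\in\mathcal U$,
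$$\mu\big(\min(u_{G_m},u_G)\big)\ge\mu(u_{G_m\cap G})\ge\mu(u).$$
Letting $m\to\infty$ shows that $u\le u_G$ almost everywhere. Put $E=\{u>g+\gamma\}$. Then $2\gamma\le\mu(u-g)\le\gamma+\mu(E)$, so $\mu(E)\ge\gamma$.

For $F\subseteq E$ of positive measure, let $G_F$ be the set of $h\in\mathcal H$ with $h\le g+\gamma$ almost everywhere on $F$. If $G_F\in\mathcal U$, then countability gives $u\le u_{G_F}\le g+\gamma$ almost everywhere on $F$, contradicting $F\subseteq E$. So the complement of each $G_{F_i}$ belongs to $\mathcal U$. The set $\{h:\|h-g\|_1\le\delta\}$ also belongs to $\mathcal U$. These finitely many sets have a common element. ∎

Write $\lambda=\mu(\cdot\mid E)$ and $\mathcal H_\delta=\{h\in\mathcal H:\|h-g\|_1\le\delta\}$. The second lemma supplies the product structure. It says that we can sample approximately from $\lambda$ by first drawing $K$ independent discriminators, and then drawing a point at which all of them exceed $g+\gamma$.

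**Lemma 13.** *For every $K\ge1$ and $\delta>0$, there are finitely supported distributions $w_1,\dots,w_K$ on $\mathcal H_\delta$, with product $w$, and probability measures $\lambda_z\ll\lambda$, indexed by $z=(z_1,\dots,z_K)\in\operatorname{supp}w$, such that*

(a) *$z_b>g+\gamma$ holds $\lambda_z$-almost everywhere, for every $z$ and $b$;*

(b) *the mixture $\bar\lambda=\sum_zw(z)\lambda_z$ satisfies $\|\bar\lambda-\lambda\|\le\delta$.*

*Proof.* We add one level at a time, starting from $\lambda_\emptyset=\lambda$. Suppose that the finitely many measures $\lambda_s$, with $s=(z_1,\dots,z_{b-1})$, have been constructed.

In the Banach space $\bigoplus_sL^1(\lambda_s)$, let $\mathcal D$ be the set of tuples $(p_s)_s$ of probability densities for which there is a single $h\in\mathcal H_\delta$ such that every $p_s$ vanishes outside $\{h>g+\gamma\}$. We claim that the constant tuple $(1)_s$ lies in the closed convex hull of $\mathcal D$.

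Take arbitrary $f_s\in L^\infty(\lambda_s)$. The sets
$$F_s=E\cap\{d\lambda_s/d\lambda>0\}\cap\{f_s\ge\lambda_s(f_s)\}$$
have positive $\lambda_s$-measure, and hence positive $\mu$-measure. Lemma 12 gives $h\in\mathcal H_\delta$ such that every $F_s\cap\{h>g+\gamma\}$ has positive $\mu$-measure. This set also has positive $\lambda_s$-measure, because $d\lambda_s/d\lambda>0$ on it. Let $p_s$ be its indicator, normalized in $L^1(\lambda_s)$. Then $(p_s)_s\in\mathcal D$ and
$$\sum_s\lambda_s(p_sf_s)\ge\sum_s\lambda_s(f_s).$$
Thus no continuous linear functional strictly separates $(1)_s$ from $\mathcal D$. The claim follows from the Hahn–Banach theorem.

Take a finite convex combination of elements of $\mathcal D$ that is within $\delta/K$ of $(1)_s$ in every component. Merge the terms that have the same $h$. This gives a distribution $w_b$ on $\mathcal H_\delta$, which does not depend on $s$, and densities $p_s^h$ vanishing outside $\{h>g+\gamma\}$. The measures $\lambda_{s,h}=p_s^h\lambda_s$ satisfy
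$$\Big\|\sum_hw_b(h)\lambda_{s,h}-\lambda_s\Big\|\le\delta/K.$$
Property (a) holds at the new level by construction. It persists at earlier levels because $\lambda_{s,h}\ll\lambda_s$. Each level changes the mixture by at most $\delta/K$, which gives (b). ∎

**The sources.** Fix $n$ and a learner. Apply Lemma 13 with $K=2^n$ and an arbitrary $\delta>0$. For $\theta\in\operatorname{supp}w$, define a source $\nu_\theta$ as follows. With probability $1-\mu(E)$, it produces a one-entry list drawn from $\mu(\cdot\mid E^c)$. Otherwise it produces a *long list* in three steps.

1. Independently for each level $b$, draw $Z_b,Z_b'\sim w_b$ and fair bits $\xi_b,\beta_b$, all independent.
2. Set $U_{b,\beta_b}=Z_b$. Set $U_{b,1-\beta_b}=\theta_b$ if $\xi_b=1$, and $U_{b,1-\beta_b}=Z_b'$ otherwise.
3. Given $U$, draw $Y_t\sim\lambda_{(U_{1,t_1},\dots,U_{K,t_K})}$ independently for $t\in\{0,1\}^K$. The list is $(Y_t)_t$.

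For every $\theta$, the entry with index $t=\beta$ has law $\bar\lambda$. Selecting this entry from long lists, and the only entry from short ones, costs nothing and produces a law within $\delta$ of $\mu$. Therefore
$$\operatorname{OT}_{c_{\rm list}}(\nu_\theta,\mu)\le\delta.\tag{4}$$

**A level that the sample does not reveal.** Draw $\theta\sim w$, and then draw the training sample from $\nu_\theta$. For convenience, draw the bits $\xi_b$ for the short lists too. Call a level $b$ *silent* if $\xi_b=0$ in all $n$ training points. Some level is silent with probability $1-(1-2^{-n})^K\ge1/2$.

Condition on any value of the training bits $\xi$ for which there is a silent level, and let $b$ be the first one. Under this conditioning $\theta$ still has law $w$. Moreover, $\theta_b$ is independent of the training sample and the other coordinates of $\theta$, taken together.

Draw a new input $X\sim\nu_\theta$ and an output $\hat Y\sim\hat T(X,\cdot)$. From now on $Z$, $\xi$, $\beta$ and $U$ refer to this input. Let
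$$\kappa=\mathbb P(\hat Y\text{ is not an entry of }X)=\mathbb E\operatorname{cost}_{\nu_\theta}(\hat T).$$
Call an entry *marked* if $X$ is long, $\xi_b=1$, and the index $t$ of the entry has $t_b\ne\beta_b$. By Lemma 13(a), almost surely $\theta_b>g+\gamma$ at every marked entry. When $\hat Y$ is an entry of $X$, call the first entry equal to it the *selected* entry.

Given that $X$ is long and $\xi_b=1$, the pair $(U_{b,0},U_{b,1})$ consists of $Z_b$ and $\theta_b$, in an order determined by $\beta_b$. These are two independent draws from $w_b$, independent of $\beta_b$, the training sample and the other levels. Hence $\beta_b$ is a fair bit independent of the training sample, $X$ and $\hat Y$, taken together. It follows that
$$\mathbb P(\text{a marked entry is selected})\ge\frac12\Big(\frac{\mu(E)}2-\kappa\Big)\ge\frac\gamma4-\frac\kappa2.\tag{5}$$

**The other entries cannot compensate.** For every $h\in\mathcal H_\delta$, Lemma 13(b) gives $\mu(E)\,\bar\lambda(|h-g|)\le2\delta$.

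Condition on $X$ being long and on $(\theta_b,\xi_b,\beta_b)$, but not on the training sample. For an unmarked index $t$, the vector $(U_{1,t_1},\dots,U_{K,t_K})$ has law $w$, so $Y_t$ has law $\bar\lambda$. Including the contribution of the short lists, we get
$$\mathbb E\sum_{y\text{ unmarked entry}}|\theta_b(y)-g(y)|\le\delta+2^K\cdot2\delta\le3\cdot2^K\delta.\tag{6}$$
Fix any $h_0\in\mathcal H_\delta$. When we also average over $\theta_b$, every entry of a long list has law $\bar\lambda$. In the same way,
$$\mathbb E\sum_{y\text{ entry}}|h_0(y)-g(y)|\le3\cdot2^K\delta.\tag{7}$$

Consider $\theta_b(\hat Y)-h_0(\hat Y)$. If $\hat Y$ is not an entry, this difference is at least $-1$. Otherwise it is at least $\gamma\cdot1\{\text{a marked entry is selected}\}$ minus the two sums in (6) and (7). With $\hat\rho=\hat T\nu_\theta$, inequalities (5)–(7) give
$$\mathbb E\,\hat\rho(\theta_b-h_0)\ge\gamma^2/4-2\kappa-6\cdot2^K\delta.$$
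On the other hand, $\theta_b$ and $h_0$ both lie in $\mathcal H_\delta$, so $\hat\rho(\theta_b-h_0)\le2d_{\mathcal H}(\hat\rho,\mu)+2\delta$. Combining these bounds with (4),
$$\mathbb E\operatorname{err}_{\nu_\theta}(\hat T)\ge\mathbb E\,d_{\mathcal H}(\hat\rho,\mu)+\kappa-\delta\ge\gamma^2/8-5\cdot2^K\delta.$$

This holds conditionally on an event of probability at least $1/2$, and the error is nonnegative. Some source therefore has expected error at least $\frac12(\gamma^2/8-5\cdot2^K\delta)$. Since $K$ does not depend on $\delta$, letting $\delta\to0$ gives $R_n(\mu,\mathcal H;c_{\rm list})\ge\gamma^2/16$. Taking $\gamma=\varepsilon/4$ completes the proof. ∎

## E Proof of Corollary 8

(a) For necessity, take $\mu'=\mu$. The target samples are then only internal randomness, and Theorem 7 applies.

For sufficiency, fix $\varepsilon\in(0,1)$ and put $k=\lceil n/2\rceil$. Cover $\mathcal H\cup(1-\mathcal H)$ by finitely many brackets of $L^1(\mu)$ width at most $\varepsilon/\Lambda$, with upper ends $u_1,\dots,u_N$. Let $m_j$ be the mean of $u_j$ over the first $k$ target samples. Use the bagged generator for the non-empty set
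$$\mathcal C=\Big\{y:\tfrac1k\textstyle\sum_iu_j(y_i)\le m_j+2\varepsilon\text{ for all }j\Big\}.$$

By Hoeffding's inequality, $\max_j|m_j-\mu'(u_j)|\le\varepsilon$ with probability tending to one, uniformly in $\mu'$. Condition on such a target sample. For large $k$ we have $(\mu')^{\otimes k}(\mathcal C)\ge1/2$, so Lemma 11(a) bounds the excess cost.

Apply Lemma 11(b) to $f=-\varepsilon u_j$, and use $\log\hat\rho(e^{-\varepsilon u_j})\le-\varepsilon\hat\rho(u_j)+\varepsilon^2/2$. Markov's inequality gives
$$\mathbb P\big(\hat\rho(u_j)>m_j+3\varepsilon\big)\le e^{-k\varepsilon^2/2}.$$
Outside these $N$ events, $d_{\mathcal H}(\hat\rho,\mu')\le5\varepsilon$. The error is bounded and $\varepsilon$ is arbitrary, so the claim follows.

(b) As in [12], we perturb the constant discriminator $t_0$. The function $f^*(t)-t$ has a minimum at $t_0$, where it vanishes and is differentiable. Hence
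$$\omega(s):=\sup_{|t|\le s}\big(f^*(t_0+t)-t_0-t\big)=o(s).$$
Use the discriminators $t_0\pm sh$ for a lower bound, and $f^*(t)\ge t$ for an upper bound. For $0<s\le r$, this gives
$$s\,d_{\mathcal H}(\rho,\mu)-\omega(s)\le\tau(\mu\|\rho)\le r\,d_{\mathcal H}(\rho,\mu).$$
Also $\tau\ge0$, by taking $v=t_0$. The worst-case expectation of one discrepancy therefore tends to zero if and only if that of the other does.

(c) Van Handel [22] proves that a countable, uniformly bounded class on a standard Borel space is Glivenko–Cantelli for every probability measure if and only if all its $L^1$ bracketing numbers are finite for every probability measure. Combine this with Theorem 7. ∎

## F Proof of Corollary 9

We need the following known estimate [6, 7], whose short proof we include.

**Lemma 14.** *If $h_1,h_2,\dots$ are indicator functions with $\mu(h_j)\le j^{-\alpha}$, then $\mathbb E\sup_j|\hat\mu_m(h_j)-\mu(h_j)|\le C_\alpha/\sqrt m$ for all $m$.*

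*Proof.* By Bernstein's inequality and a union bound, with probability at least $1-4e^{-t}$ every $j\le m^{2/\alpha}$ satisfies
$$|\hat\mu_m(h_j)-\mu(h_j)|\le\sqrt{\frac{2j^{-\alpha}(t+2\log j)}m}+\frac{t+2\log j}m\le\frac{C_\alpha'(1+t)}{\sqrt m}.$$
Integrating over $t$ handles these indices.

For $j>m^{2/\alpha}$, we have $m\mu(h_j)\le j^{-\alpha/2}<1/m$. Let $r=\lceil4/\alpha\rceil+1$. The probability that $h_j=1$ at $r$ or more sample points is at most $(m\mu(h_j))^r\le j^{-2}/m$. Outside an event of probability at most $2/m$, all these indices therefore have deviation at most $r/m$. ∎

The first claim of the corollary is Lemma 14.

If $\alpha>1$, cover the first $q$ coordinate functions by brackets of width zero, and all others by $[0,\sup_{j>q}y_j]$. The last bracket has $L^2$ width $O(q^{(1-\alpha)/2})$. Theorem 4 applies with $\log N_j=O(j)$, and letting $J\to\infty$ gives $R_n=O(n^{-1/2})$.

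If $\alpha\le1$, any finite cover has a bracket $[l,u]$ containing a family of coordinates with $\sum j^{-\alpha}=\infty$. The second Borel–Cantelli lemma gives $u=1$ almost everywhere. Also $\mu(l)=0$, because the family is infinite. Thus $N_{[\,]}(\varepsilon)=\infty$ for every $\varepsilon<1$. The coordinate functions tend to zero in $L^1(\mu)$, so $\mathcal H$ is totally bounded. Apply Theorem 7 and let $\varepsilon\to1$. ∎

## G Proof of Theorem 10

Split $y\in\{\pm1\}^d$ into $K=2^k$ blocks $y^1,\dots,y^K$ of length $k$. Let $\mathcal H$ consist of the functions
$$h_{b,\theta}(y)=1\{\langle y^b,\theta\rangle\ge k/2\},\qquad b\le K,\quad\theta\in\{\pm1\}^k.$$
There are at most $4^k$ of them. By Hoeffding's inequality, each has mean at most $e^{-k/8}\le(4^k)^{-1/12}$. Lemma 14 with $\alpha=1/12$ proves the first claim.

For the second claim, we choose a random source. Independently for each block $b$, draw a uniform $\theta_b\in\{\pm1\}^k$, and declare the block *trapped* with probability $\eta=1/16$. Under the source, the blocks are independent. A trapped block *fires* with probability $1/2$, and then equals $\theta_b$. Every block that does not fire is uniform. Resampling the blocks that fire produces $\mu$, so $\mathbb E\operatorname{OT}_c(\nu,\mu)\le\eta/4$.

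Let $S$ be the set of blocks that never fire in the training sample, and let $V\subseteq S$ be the trapped ones among them. Condition on the sample, on $S$, and on the parameters of the blocks outside $S$. Each $b\in S$ then belongs to $V$ independently with probability
$$q=\frac{\eta2^{-n}}{1-\eta+\eta2^{-n}}\ge\eta2^{-n},$$
and the $\theta_b$ with $b\in S$ remain independent and uniform.

Draw a new input $X$ and an output $\hat Y\sim\hat T(X,\cdot)$. Under the conditioning, the blocks $X^b$ with $b\in S$ are independent and uniform, whichever of them fire. So the event that a given $b\in S$ fires has probability $q/2$ and is independent of $(X,\hat Y)$. On this event $\theta_b=X^b$.

At most $4Kc(X,\hat Y)$ blocks satisfy $\langle\hat Y^b,X^b\rangle<k/2$, and $\mathbb E|S|\ge(1-\eta)K$. Write $\hat\rho=\hat T\nu$ and $\kappa=\mathbb E\operatorname{cost}_\nu(\hat T)$. Removing the conditioning gives
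$$\mathbb E\sum_{b\in V}\hat\rho(h_{b,\theta_b})\ge\frac{qK}2(1-\eta-4\kappa).$$

Let $W=\max_{h\in\mathcal H}\hat\rho(h)\le1$. The sum on the left is at most $qKW+(|V|-qK)_+$. Since $|V|$ is stochastically dominated by $\operatorname{Binomial}(K,q)$, the last term has expectation at most $\sqrt{qK}$. Hence
$$\mathbb EW\ge\frac{1-\eta}2-2\kappa-(qK)^{-1/2}.$$

Finally, $d_{\mathcal H}(\hat\rho,\mu)\ge W-e^{-k/8}$, $k\ge41$ and $qK\ge2^{36}$. Therefore
$$\mathbb E\operatorname{err}_\nu(\hat T)\ge\tfrac12\,\mathbb E\,d_{\mathcal H}(\hat\rho,\mu)+\kappa-\frac\eta4\ge\frac14-\frac\eta2-\frac{e^{-41/8}+2^{-18}}2>\frac15.$$
The worst-case error is at least this average. ∎
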